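# GARe: Greedy with Averaged Replay Explores in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that an ordinary training loop explores by itself. After a warm start, the learner takes one stochastic gradient step per round on a uniformly replayed observation, keeps a moving average of its weights, and acts greedily on that average. We call the loop **G**reedy with **A**veraged **Re**play (GARe). It has no bonus, injected noise, pseudo-rewards or ensemble, and it does not know the scale of the rewards. In a $d$-dimensional linear bandit with any fixed arm set, its $n$-round regret is $\tilde O(d^{3/2}\sqrt n)$, the rate of linear Thompson sampling. This holds for arbitrary sub-Gaussian noise with unknown and unequal variances, and the analysis also covers i.i.d. arm sets. If the variances are bounded below, a warm start of length polylogarithmic in $n$ suffices. We also show that gradient noise is what drives the exploration. If the weights are averaged over a slightly longer window, the worst-case regret is at least $n^{2/3-o(1)}$ for every step size and every warm-start length.

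## 1 Introduction

In a *stochastic linear bandit* [Abbasi-Yadkori et al., 2011; Lattimore and Szepesvári, 2020], a learner repeatedly pulls an arm, described by a vector in $\mathbb R^d$, and sees a noisy reward whose mean is linear in that vector. A learner that always trusts its least-squares fit can abandon the best arm after a few unlucky rewards. The usual remedies add a mechanism for exploration. This may be a confidence bonus, a posterior sample [Agrawal and Goyal, 2013], pseudo-rewards [Kveton et al., 2019], or an ensemble of perturbed models [Janz et al., 2026]. Each has a scale that must be matched to the reward noise.

Wang et al. [2021] asked whether the learner's own data could supply the randomness. Their algorithm CORe adds to every past reward a fresh draw from the rescaled pool of all past rewards, and it refits the model in every round. They proved a $\tilde O(d\sqrt{n\log K})$ regret bound for $K$ arms with Gaussian noise of a common variance. They left two directions open: noise that differs across arms, and schemes that carry their perturbation from round to round.

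Both directions lead to a more basic question. A model trained by stochastic gradient descent (SGD) on a replay buffer already resamples its past, and its weights already carry the resulting noise forward. *Is any further mechanism needed?* Experiments suggest that it often is not [Riquelme et al., 2018; Schaul et al., 2022], but we know of no regret bound that rests on this effect.

We show that in linear bandits no further mechanism is needed after a warm start. The algorithm that we study, GARe, consists of uniform replay, constant-step SGD, weight averaging and greedy action selection.

Our contributions are as follows. First, we prove a $\tilde O(d^{3/2}\sqrt n)$ regret bound for GARe under arbitrary sub-Gaussian noise. This gives an answer to both questions of Wang et al., with one resampled observation per round. Second, we develop an analysis for a model that changes too slowly to be optimistic with constant probability given the past, which is the property that analyses of Thompson sampling rely on. Finally, we prove a lower bound showing that the same loop fails when its gradient noise is averaged away.

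## 2 Setting

We write $[n]=\{1,\dots,n\}$, $L=\log n$ and $\|x\|_M=\sqrt{x^\top Mx}$, and we assume $n\ge3$. The notation $\tilde O$ hides powers of $L$.

In round $t\in[n]$, the learner receives a nonempty compact arm set $\mathcal A_t$ contained in the unit ball of $\mathbb R^d$. The set is drawn from a fixed distribution, independently of the past. A fixed arm set is a special case. The learner pulls $X_t\in\mathcal A_t$ and observes
$$Y_t=X_t^\top\theta_*+\varepsilon_t .$$
Given everything that precedes $Y_t$, the noise $\varepsilon_t$ is $\sigma^2$-sub-Gaussian: the conditional mean of $\exp(z\varepsilon_t)$ is at most $\exp(z^2\sigma^2/2)$ for all $z\in\mathbb R$. Its conditional variance $\sigma_t^2\in[0,\sigma^2]$ may depend on the arm and the history in any way. The learner knows neither $\sigma$ nor $\sigma_t$.

The *expected $n$-round regret* is
$$R(n)=\mathbb E\sum_{t=1}^n\Big(\max_{x\in\mathcal A_t}x^\top\theta_*-X_t^\top\theta_*\Big).$$
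We let $\Delta_{\max}$ be an almost sure bound on the difference between the mean rewards of two arms in $\mathcal A_t$. We also write
$$G_t=\sum_{s\le t}X_sX_s^\top,\qquad \hat\theta_t=G_t^{-1}\sum_{s\le t}X_sY_s .$$
A *warm start of length $m$ and level $\lambda$* is any way of playing the first $m$ rounds such that $G_m\succeq\lambda I$ with probability at least $1-1/n$.

## 3 Greedy with Averaged Replay in Bandit Exploration

Section 3.1 explains informally why replay explores. Section 3.2 states the algorithm.

### 3.1 Key Ideas and Informal Justification of GARe

Consider a multi-armed bandit in which some arm accounts for $N$ of the $t$ stored observations. Suppose that the learner averages its SGD iterates over the last $t/\eta$ rounds. In that window, the arm is replayed about $N/\eta$ times. Its averaged estimate therefore resembles the mean of $N/\eta$ draws from its own history, and it fluctuates with variance of order $\eta\hat\sigma^2/N$, where $\hat\sigma^2$ is the arm's sample variance. This is the posterior variance inflated by $\eta$, and it is specific to each arm.

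The same happens with general features. An SGD step of size $\alpha$ on a uniformly replayed observation has the form
$$\theta_{t+1}-\theta_t=\frac{\alpha}{t}G_t(\hat\theta_t-\theta_t)+\alpha\xi_t, \tag{1}$$
where $\xi_t$ has mean zero. Solving for $\theta_t$ gives
$$\theta_t=\hat\theta_t+tG_t^{-1}\big[\xi_t-(\theta_{t+1}-\theta_t)/\alpha\big].$$
The differences $\theta_{t+1}-\theta_t$ nearly cancel in an average. So the average is the least-squares fit plus noise shaped by $G_t^{-1}$, although the loop never computes this matrix. For a fixed data distribution, this is the classical argument of Polyak and Juditsky [1992].

Two difficulties remain. First, the average produces only about $\eta\log n$ independent samples in the whole run, and its noise level depends on the arms that it has selected. We show that it still returns to optimism regularly, because the noise that could bias $\hat\theta_t$ against the optimal arm also moves the average, by a larger amount.

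Second, the average lags the data by $t/\eta$ rounds, so a mistake might seem to cost regret of order $t/\eta$. We show that every pull of a bad arm drives down the value that the model predicts for its greedy arm. Regret can then be charged to decreases of this value, which telescope.

### 3.2 GARe in a Stochastic Linear Bandit

> **Algorithm 1: Greedy with Averaged Replay (GARe)**
>
> **Input:** step size $\alpha$, averaging parameter $\eta$, a warm start of length $m$.
>
> Play the warm start. Set $\theta_{m+1}=\bar\theta_{m+1}$ to a least-squares fit of its data.
>
> For $t=m+1,\dots,n$:
> 1. Pull $X_t\in\arg\max_{x\in\mathcal A_t}x^\top\bar\theta_t$ and store $(X_t,Y_t)$.
> 2. Draw $J_t$ uniformly from $[t]$.
> 3. Set $\theta_{t+1}=\theta_t+\alpha X_{J_t}(Y_{J_t}-X_{J_t}^\top\theta_t)$.
> 4. Set $\bar\theta_{t+1}=(1-\eta/t)\bar\theta_t+(\eta/t)\theta_t$.

Ties in step 1 are broken by a fixed measurable rule. Step 4 is polynomial-decay averaging [Shamir and Zhang, 2013]. Each round takes one linear maximization and $O(d)$ further operations.

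Some warm start is unavoidable. On the unit ball, the greedy arm is parallel to $\bar\theta_t$, so the learner stays in the span of its initial arms. We have two constructions in mind.

*Fixed arm set.* Let the set be compact and span $\mathbb R^d$. By the Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Theorem 21.1], there is a distribution $\pi$ on at most $d(d+1)/2$ arms such that $V=\sum_x\pi(x)xx^\top$ satisfies $\|x\|_{V^{-1}}^2\le d$ for all arms. Replace each $x$ by $(dV)^{-1/2}x$, once at the start, and pull each $x$ exactly $\lceil d\lambda\pi(x)\rceil$ times. This *design warm start* has level $\lambda$ and length at most $d\lambda+d^2$. In a multi-armed bandit, it pulls each arm $\lceil\lambda\rceil$ times.

*Random arm sets.* Suppose that some rule, such as pulling a uniformly random arm, has $\mathbb E[XX^\top]\succeq\kappa I$. Playing it for $\lceil2\lambda/\kappa\rceil$ rounds has level $\lambda$ whenever $\lambda\ge4\log(dn)$, by the matrix Chernoff bound.

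## 4 Regret Analysis

Our main result is the following.

**Theorem 1.** *There are absolute constants $C_0$ and $C$ with the following property. Let $\eta\ge C_0dL^2$ and $\alpha=1/\eta$, and let the warm start have length $m$ and level $\lambda\ge10\eta$. Then GARe satisfies*
$$R(n)\le C\Big[m\Delta_{\max}+\sigma\eta^{3/2}L^{5/2}\sqrt n+\sigma\eta^2L^{3/2}\frac n\lambda\Big].$$
*The last term can be deleted if, for some $\rho\ge1$,*
$$\sigma_t\ge\sigma/\rho\ \text{ for all } t,\qquad\text{and}\qquad\lambda\ge C_0\rho^2\eta^3L. \tag{V}$$

**Corollary 2.** *Fix a compact arm set that spans $\mathbb R^d$. Use the design warm start and $\eta=1/\alpha=C_0dL^2$.*

*(a) With $\lambda=\max\{10\eta,\sqrt{dn}\}$, we have $R(n)=\tilde O\big((\sigma+\Delta_{\max})\,d^{3/2}\sqrt n\big)$.*

*(b) If $\sigma_t\ge\sigma/\rho$ for all $t$ and $\lambda=C_0\rho^2\eta^3L$, then $R(n)=\tilde O\big(\sigma d^{3/2}\sqrt n+\rho^2d^4\Delta_{\max}\big)$.*

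Both are proved in Appendix A.2.

### 4.1 Discussion

In Corollary 2(a), the algorithm depends only on the arm set and the horizon. The rewards may be skewed, discrete, or noiseless on some arms. Corollary 2(b) uses a bound on the dimensionless ratio $\rho$, and its warm start is polylogarithmic in $n$. The setting analyzed by Wang et al. [2021] has $\rho=1$.

The rate $d^{3/2}\sqrt n$ equals that of linear Thompson sampling [Agrawal and Goyal, 2013; Abeille and Lazaric, 2017]. It also equals that of ensemble sampling with $\Theta(d\log n)$ models [Janz et al., 2026]. Both of those results inject noise calibrated to $\sigma$. The rate is a factor $\sqrt d$ above the minimax rate, and we do not recover the refinement $d\sqrt{n\log K}$ for small arm sets.

### 4.2 Replay Noise

The proof rests on two properties of the averaged weights. Let $\gamma_t=\eta/t$, and define the errors
$$e_t=\theta_t-\theta_*,\qquad\bar e_t=\bar\theta_t-\theta_*,\qquad\hat e_t=\hat\theta_t-\theta_* .$$
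For $m<a\le b\le n$, step 4 of the algorithm gives
$$\bar e_b=q_{a,b}\,\bar e_a+D_{a,b},\qquad q_{a,b}=\prod_{s=a}^{b-1}(1-\gamma_s),\qquad D_{a,b}=\sum_{s=a}^{b-1}q_{s+1,b}\,\gamma_se_s. \tag{2}$$

Let $g(\theta)$ be the greedy arm for $\theta$, averaged over the random arm set. Put $x_t=g(\bar\theta_t)$ and $x_*=g(\theta_*)$. For a fixed arm set, these are the pulled arm and the optimal arm. The *leverage* of round $t$ is
$$\ell_t=\|X_t\|^2_{G_{t-1}^{-1}}+\|x_t\|^2_{G_{t-1}^{-1}}.$$
An interval of rounds $(a,b]$ with $m<a<b\le n$ is *quiet* if $\sum_{t\in(a,b]}\ell_t\le1$. Finally, let $B=8\sigma\sqrt L$. Let $\psi=0$ if (V) holds and $\psi=B\eta^2/\lambda$ otherwise.

Both lemmas assume the conditions of Theorem 1 and are proved in Appendix A.4.

**Lemma 3 (Optimism recurs).** *With probability at least $1-C/n$, for every quiet interval $(a,b]$ with $a+32aL/\eta\le b\le2a$, some round $t\in[a,b]$ satisfies*
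$$x_*^\top\bar e_t\ge-24\big(B\sqrt{\eta/a}+\psi\big).$$

**Lemma 4 (The average moves slowly).** *With probability at least $1-C/n$, we have $\|\bar e_t\|\le B$ for all $m<t\le n$, and every quiet interval $(a,b]$ with $b\le2a$ satisfies*
$$\|D_{a,b}\|_{G_a}\le CB\eta^{3/2}\sqrt{(b-a)/a}.$$

Lemma 3 supplies exploration, and it holds however rarely the optimal arm has been pulled since the warm start. Lemma 4 limits the cost of exploration.

### 4.3 Long Averages Do Not Explore

The warm start alone does not explain Theorem 1. The next result, proved in Appendix A.5, shows that the same algorithm fails when $\eta$ is smaller, so that more of the gradient noise is averaged away.

**Theorem 5.** *Let $d=1$ and $\mathcal A_t=\{0,1\}$, and let the $\varepsilon_t$ be independent uniform signs. Let the warm start pull arm $1$ in each of its $m$ rounds, where $1\le m\le n/2$. For all $\alpha\in(0,1]$ and $\eta\ge1$, GARe satisfies*
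$$\sup_{|\theta_*|\le1}R(n)\ge\max\Big\{m,\ \frac{n}{8\sqrt m}\exp\big(-C\eta\log(2\eta L+2)\big)\Big\},$$
*where $C$ is an absolute constant.*

If $\eta=o(\log n/\log\log n)$, the regret is therefore at least $n^{2/3-o(1)}$ for every $m$, and it is $n^{1-o(1)}$ for polylogarithmic $m$. This includes uniform averaging, $\eta=1$. On the same instances, $\eta=C_0\log^2n$ and a polylogarithmic warm start give regret $\tilde O(\sqrt n)$.

## 5 Related Work

*Exploration from the data.* Our starting point is CORe [Wang et al., 2021], which builds on perturbed-history exploration [Kveton et al., 2019]. Wu et al. [2022] perturb linear bandits with randomly reweighted residuals. These methods add an explicit perturbation that is redrawn in every round. The subsampling methods of Chan [2020] and Baudry et al. [2020] need no noise model, but they are designed for unstructured arms.

*Persistent and efficient randomization.* Ensemble sampling keeps its perturbations. Janz et al. [2026] show that $\Theta(d\log n)$ models suffice and that $d/2$ models can incur linear regret. Hwang and Oh [2026] use smaller ensembles that are occasionally refreshed. Gopalan [2026] attains the minimax rate $d\sqrt n$ with purpose-built sampling algorithms.

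*SGD in bandits.* Korda et al. [2015] use SGD with uniform replay to track least squares inside algorithms that explore by forced pulls or bonuses. Ding et al. [2021] and Xu et al. [2022] combine gradient methods with injected Gaussian noise. In our analysis, the sampling noise of the optimizer is itself the source of exploration. Mandt et al. [2017] observed that averaged SGD on a fixed data set approximates posterior sampling. Schaul et al. [2022] found that rapid changes of the greedy policy drive exploration in deep Q-learning. They attribute these changes partly to nonlinear models, which our result does not cover.

*Greedy algorithms.* Exact greedy learning succeeds when the contexts are sufficiently diverse [Kannan et al., 2018; Bastani et al., 2021]. Such conditions exclude general fixed arm sets. Banihashem et al. [2023] show that greedy and mildly optimistic learners fail after an unlucky start, and the proof of Theorem 5 follows that pattern.

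*Proof ideas.* We borrow summation by parts from Polyak and Juditsky [1992], and the be-the-leader comparison from Kalai and Vempala [2005]. The comparison with a well-estimated, nearly optimal arm comes from Agrawal and Goyal [2013], and the use of the optimal value function from Abeille and Lazaric [2017]. Mean features for random arm sets appear in Hanna et al. [2023]. Concave Lyapunov functions, as in Lemma 3, are classical in stochastic stability [Khasminskii, 2012].

## 6 Conclusions

After a warm start, a greedy learner trained by averaged SGD on replayed data attains the regret rate of Thompson sampling in linear bandits. It needs no knowledge of the noise scale, and its exploration fails when the average is taken over too long a window.

Our constants are conservative, and we report no experiments. The analysis needs a linear model and arm sets that are fixed or i.i.d. We leave open whether it extends to nonlinear models, and whether another replay distribution attains the minimax rate.

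## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *Electronic Journal of Statistics*, 2017.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.
- H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- D. Baudry, E. Kaufmann, and O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. *NeurIPS*, 2020.
- H. P. Chan. The multi-armed bandit problem: An efficient nonparametric solution. *Annals of Statistics*, 2020.
- Q. Ding, C.-J. Hsieh, and J. Sharpnack. An efficient algorithm for generalized linear bandit: Online stochastic gradient descent and Thompson sampling. *AISTATS*, 2021.
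- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
- O. Hanna, L. Yang, and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.
- T. Hwang and M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.
- D. Janz, A. Akhavan, and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, 2nd edition, 2012.
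- N. Korda, Prashanth L. A., and R. Munos. Fast gradient descent for drifting least squares regression, with application to bandits. *AAAI*, 2015.
- B. Kveton, C. Szepesvári, M. Ghavamzadeh, and C. Boutilier. Perturbed-history exploration in stochastic linear bandits. *UAI*, 2019.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Mandt, M. Hoffman, and D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.
- B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.
- C. Riquelme, G. Tucker, and J. Snoek. Deep Bayesian bandits showdown. *ICLR*, 2018.
- T. Schaul, A. Barreto, J. Quan, and G. Ostrovski. The phenomenon of policy churn. *NeurIPS*, 2022.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
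- N. Wang, B. Kveton, and M. Karimzadehgan. CORe: Capitalizing on rewards in bandit exploration. arXiv:2103.04387, 2021.
- S. Wu, C.-H. Wang, Y. Li, and G. Cheng. Residual bootstrap exploration for stochastic linear bandit. *UAI*, 2022.
- P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli, and A. Anandkumar. Langevin Monte Carlo for contextual bandits. *ICML*, 2022.

## A Proofs

Appendix A.1 collects tools and notation. Appendix A.2 derives the regret bound from two pathwise lemmas, which are proved in Appendix A.3. Appendix A.4 proves Lemmas 3 and 4, and Appendix A.5 proves the lower bound.

### A.1 Background

The letter $C$ denotes absolute constants that may change from line to line. They do not depend on $C_0$, which we take sufficiently large. In Appendices A.1–A.4 we may assume $m<n$, since Theorem 1 is trivial otherwise. Because $\operatorname{tr}G_m\le m$, we have $n>m\ge d\lambda\ge10d\eta$. Hence $d\le n$, and $\gamma_t\le1/10$ for $t>m$.

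**Martingale tools.** *Ville's inequality* states that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. *Freedman's inequality* [Freedman, 1975] applies to a martingale started at $0$, with increments at most $M$ in absolute value and total conditional variance at most $V$. It implies that the martingale ever exceeds $\sqrt{2Vz}+Mz$ with probability at most $\exp(-z)$.

Let $z_s\in[0,1]$ be adapted, with conditional means $\bar z_s$. Since $\exp(-z)\le1-z/2$ on $[0,1]$, Ville's inequality gives, with probability at least $1-\delta$,
$$\sum_{s\le t}\bar z_s\le2\sum_{s\le t}z_s+2\log(1/\delta)\quad\text{for all }t. \tag{3}$$

**Total leverage.** Suppose $G_m\succeq\lambda I$, and let $z_t=\|X_t\|^2_{G_{t-1}^{-1}}\le1$ for $t>m$. We have $\det G_t=(1+z_t)\det G_{t-1}$, $z_t\le2\log(1+z_t)$ and $G_n\preceq nI$. So $\sum_{t>m}z_t\le2dL$. By Jensen's inequality, $\|x_t\|^2_{G_{t-1}^{-1}}$ is at most the mean of $z_t$ given the first $t-1$ rounds. By (3), with probability at least $1-2/n$,
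$$G_m\succeq\lambda I,\qquad\sum_{t>m}\ell_t\le8dL,\qquad\max_{t>m}\ell_t\le\tfrac12. \tag{4}$$
Since $G_t\preceq(1+z_t)G_{t-1}$, every quiet interval $(a,b]$ satisfies
$$G_b\preceq3G_a,\qquad\sum_{t\in(a,b]}\|x_t\|^2_{G_a^{-1}}\le3. \tag{5}$$

**Predicted value.** Let $\mu(\theta)=g(\theta)^\top\theta$. By the definition of $g$, we have $\mu(\theta)\ge g(\theta')^\top\theta$ for all $\theta'$. Define
$$\Delta_t=(x_*-x_t)^\top\theta_*\in[0,\Delta_{\max}],\qquad h_t=\mu(\bar\theta_t)-\mu(\theta_*).$$
Then
$$h_t=x_t^\top\bar e_t-\Delta_t,\qquad h_t\ge x_*^\top\bar e_t. \tag{6}$$
Since $\mathcal A_t$ is independent of $\bar\theta_t$, we have $R(n)\le m\Delta_{\max}+\mathbb E\sum_{t>m}\Delta_t$.

**Blocks.** In Appendices A.2 and A.3 we work on the event that (4) and the conclusions of Lemmas 3 and 4 hold. For an integer $T$ with $m<T<n/2$, set
$$T'=\min\{4T,n\},\qquad H=\lceil T/\eta\rceil\le1.1\,T/\eta,\qquad\omega=B\eta^{3/2}/\sqrt T.$$
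A *block* is a quiet subinterval of $(T,T']$ of length at most $H$.

For $s\in[T,T']$, we have $1/(4H)\le\gamma_s\le1.1/H$. Thus $q_{a,b}\le\exp(-(b-a)/(4H))$ for $T\le a\le b\le T'$. If also $b-a\le H$, then
$$q_{a,b}\ge\frac1{10},\qquad1-q_{a,b}\ge\frac{b-a}{8H}. \tag{7}$$
Subintervals of quiet intervals are quiet. So for a quiet $(a,b]\subseteq(T,T']$ with $b\le2a$, Lemma 4 gives
$$\|D_{s,t}\|_{G_a}\le C\omega\sqrt{t-s}\quad\text{for all }a\le s\le t\le b. \tag{8}$$

### A.2 Regret Bound

**Proof of Theorem 1.** Fix $T$ as above. Lemma 7 gives a round $s\in(T,2T]$ with
$$\Delta_s\le C(L\omega+\psi),\qquad\|x_s\|^2_{G_s^{-1}}\le3/H.$$
Cut $(s,T']$ from left to right into maximal blocks, with endpoints $s=s_0<\dots<s_k=T'$. Each block except the last has length $H$ or leverage above $1/2$. By (4), $k\le3\eta+16dL+1\le4\eta$.

Write $q_i=q_{s_{i-1},s_i}$, and define
$$y_i=x_s^\top\bar e_{s_i},\qquad f_i=\mu(\bar\theta_{s_i})-x_s^\top\bar\theta_{s_i}.$$
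Then $f_i\ge0$, $f_0=0$ and $h_{s_i}=f_i+y_i-\Delta_s$. By (2) and (8),
$$|y_i-q_iy_{i-1}|=|x_s^\top D_{s_{i-1},s_i}|\le\sqrt{3/H}\cdot C\omega\sqrt H\le C\omega.$$
Therefore
$$q_ih_{s_{i-1}}-h_{s_i}\le f_{i-1}-f_i+C\omega+\Delta_s .$$
Apply Lemma 6(b) to each block and sum. The terms $f_{i-1}-f_i$ add up to $-f_k\le0$, so
$$\sum_{t\in(2T,T']}\Delta_t\le CHLk\,(L\omega+\psi)\le C\big(B\eta^{3/2}L^2\sqrt T+L\psi T\big).$$

Now sum over $T=2^i(m+1)<n/2$ with $i\ge0$. The first $2(m+1)$ rounds cost at most $4m\Delta_{\max}$. The excluded event has probability at most $C/n$, so it costs at most $C\Delta_{\max}$. Substituting $B$ and $\psi$ gives both claims. ∎

**Proof of Corollary 2.** The change of features alters neither $\sigma$ nor $\Delta_{\max}$. Substitute $m\le d\lambda+d^2$ into Theorem 1. In part (a), use $d^2\le d^{3/2}\sqrt n$ if $d\le n$, and $R(n)\le n\Delta_{\max}$ otherwise. ∎

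### A.3 Regret Lemmas

The first lemma charges the regret in a block to the decrease of $h_t$.

**Lemma 6.** *There are absolute constants $C_1,C_2$ such that every block $(a,b]$ satisfies:*

*(a) $h_t\le q_{s,t}h_s+C_1L\omega$ for all $a\le s\le t\le b$;*

*(b) $\sum_{t\in(a,b]}\Delta_t\le C_2HL\big(q_{a,b}h_a-h_b+(C_1+1)L\omega\big)$.*

*Proof.* By (2), $\bar\theta_t=q_{s,t}\bar\theta_s+(1-q_{s,t})\theta_*+D_{s,t}$. Take the inner product with $x_t$, and use $x_t^\top\bar\theta_t=\mu(\bar\theta_t)$ and $x_t^\top\bar\theta_s\le\mu(\bar\theta_s)$. With $w_t=\|x_t\|_{G_a^{-1}}$ and (8), this gives
$$h_t\le q_{s,t}h_s-(1-q_{s,t})\Delta_t+C\omega w_t\sqrt{t-s}. \tag{9}$$

(a) Let $s<t$. For $j\ge0$, let $I_j$ be the set of the $2^j$ rounds $u$ with $2^j\le t-u+1<2^{j+1}$. Let $p$ be the largest $j$ with $I_j\subseteq(s,t]$. By (5), each $I_j$ with $j\le p$ contains a round $t_j$ with $w_{t_j}^2\le3\cdot2^{-j}$. Note that $t_0=t$, and put $t_{p+1}=s$. Then $t_j-t_{j+1}\le2^{j+2}$, so (9) yields
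$$h_{t_j}\le q_{t_{j+1},t_j}h_{t_{j+1}}+C\omega .$$
Composing these $p+1\le CL$ inequalities proves (a).

(b) Let $z=q_{a,b}h_a-h_b+C_1L\omega$, which is nonnegative by (a). For $t\in(a,b]$, apply (9) with $s=a$ and multiply by $q_{t,b}$. Since $q_{t,b}h_t\ge h_b-C_1L\omega$ by (a), we get
$$q_{t,b}(1-q_{a,t})\Delta_t\le z+C\omega w_t\sqrt{t-a}.$$
By (7),
$$\Delta_t\le CH\Big(\frac z{t-a}+\frac{\omega w_t}{\sqrt{t-a}}\Big).$$
Summing over $t$, with the Cauchy–Schwarz inequality and (5), gives at most $CHL(z+\omega)$. ∎

The second lemma turns one optimistic round into a comparator that is both nearly optimal and well estimated.

**Lemma 7.** *Some round $s\in(T,2T]$ satisfies $\Delta_s\le C(L\omega+\psi)$ and $\|x_s\|^2_{G_s^{-1}}\le3/H$.*

*Proof.* For large $C_0$, the interval $(T,2T]$ contains at least $8dL$ disjoint intervals of length $\lceil71L\rceil H$. By (4), one of them is quiet. Call it $(a,b]$, and let $a'=a+\lceil4L\rceil H$.

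The interval $(a'+H,b]$ has length at least $64LH\ge32(a'+H)L/\eta$. By Lemma 3 and (6), some $t\in[a'+H,b]$ has $h_t\ge-24(\omega+\psi)$.

By (5), some $s\in(t-H,t]$ has $\|x_s\|^2_{G_a^{-1}}\le3/H$. This gives the second claim, because $G_s\succeq G_a$. Lemma 6(a) for the block $(t-H,t]$, together with (7), gives $h_s\ge-C(L\omega+\psi)$.

Since $s\ge a'$, we have $q_{a,s}\le1/n$. So (2) and (8) give
$$x_s^\top\bar e_s\le B/n+\sqrt{3/H}\cdot C\omega\sqrt{LH}\le CL\omega .$$
The first claim follows from $\Delta_s=x_s^\top\bar e_s-h_s$. ∎

### A.4 Replay Lemmas

Let $\mathcal F_t$ be generated by everything up to and including $Y_t$, but not $J_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $u,e\in\mathbb R^d$, define
$$S_t(u)=\sum_{s\le t}(u^\top X_s)^2\sigma_s^2,\qquad Q_t(u,e)=\sum_{s\le t}(u^\top X_s)^2(\varepsilon_s-X_s^\top e)^2 .$$
The first quantity controls the error of least squares, and the second controls the replay noise. The next lemma links them.

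**Lemma 8.** *Let $\beta^2=C_3dL$ for a suitable absolute constant $C_3$. With probability at least $1-C/n$, the following hold for all $t\le n$, all $u\in\mathbb R^d$ and all $\|e\|\le B$:*
$$|\varepsilon_t|\le B,\qquad\Big|\sum_{s\le t}u^\top X_s\varepsilon_s\Big|\le2\beta\sqrt{S_t(u)}+\beta^2B\|u\|, \tag{10}$$
$$S_t(u)\le2Q_t(u,e)+\beta^2B^2\|u\|^2. \tag{11}$$

*Proof.* Condition on everything that precedes $Y_s$. Then $\mathbb P(|\varepsilon_s|>B)\le2n^{-32}$ and $\mathbb E\varepsilon_s^4\le16\sigma^4$. By the Cauchy–Schwarz inequality, $\tilde\varepsilon_s=\varepsilon_s\mathbf 1\{|\varepsilon_s|\le B\}$ has mean at most $\sigma/n$ in absolute value and variance at least $\sigma_s^2-\sigma^2/n$.

Fix $\|u\|\le1/B$ and $\|e\|\le B$. The variable $y_s=u^\top X_s\tilde\varepsilon_s$ lies in $[-1,1]$, where $\exp(y)\le1+y+y^2$. So, with probability at least $1-\delta$, Ville's inequality gives
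$$\sum_{s\le t}y_s\le S_t(u)+1+\log(1/\delta)\quad\text{for all }t\le n.$$
Next, apply (3) to $z_s=\frac14(u^\top X_s)^2(\tilde\varepsilon_s-X_s^\top e)^2\in[0,1]$. Its conditional mean is at least $\frac14(u^\top X_s)^2\sigma_s^2-1/n$.

Take a union bound over $(1/n)$-nets of the unit ball for $Bu$ and $e/B$, with $\delta=n^{-1}(3n)^{-2d}$. Every summand is $C$-Lipschitz in $(Bu,e/B)$, so passing from the nets to all points costs an additive constant. With probability at least $1-C/n$, we thus have $\tilde\varepsilon_s=\varepsilon_s$ for all $s$, and
$$\sum_{s\le t}u^\top X_s\varepsilon_s\le S_t(u)+\beta^2,\qquad S_t(u)\le2Q_t(u,e)+\beta^2$$
for all $t\le n$, $\|u\|\le1/B$ and $\|e\|\le B$.

For general $u\ne0$, apply the first inequality to $\pm\kappa u$ with $\kappa=\min\{\beta/\sqrt{S_t(u)},\,1/(B\|u\|)\}$. Apply the second to $u/(B\|u\|)$. ∎

For $t\ge m$, let $\mathcal E_t\in\mathcal F_t$ be the event that $G_m\succeq\lambda I$ and that (10) and (11) hold up to time $t$. On $\mathcal E_t$, take $u=\hat e_t$ in (10). Since $S_t(u)\le\sigma^2\|u\|_{G_t}^2$ and $\lambda\ge\beta^2$, we obtain
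$$\|\hat e_t\|_{G_t}\le2\beta B,\qquad\|\hat e_t\|^2\le4\beta^2B^2/\lambda. \tag{12}$$

Next we bound the SGD iterate. The matrix $G_t/t$ may be nearly singular and depends on past iterates, so we use one potential for each scale of its spectrum. Let $k=\lceil\log_2n\rceil$ and $c=B^2/(2k+2)$. For $0\le j\le k$, define
$$P_{j,t}=2^j(G_t+2^jI)^{-1},\qquad\Phi_{j,t}=e_t^\top P_{j,t}e_t .$$
Call round $t>m$ *regular* if $\mathcal E_t$ holds and $\Phi_{j,s}\le(j+1)c$ for all $j$ and all $m<s\le t$. This event belongs to $\mathcal F_t$.

Since $G_t\preceq nI$, a regular round has $\|e_t\|^2\le2\Phi_{k,t}\le B^2$. All its residuals then satisfy $|Y_s-X_s^\top\theta_t|\le2B$ for $s\le t$. Also $\|\bar e_t\|\le B$, because $\bar e_t$ is a convex combination of $e_{m+1},\dots,e_t$.

**Lemma 9.** *With probability at least $1-C/n$, all rounds $m<t\le n$ are regular.*

*Proof.* Let $\Psi_{j,t}=\|e_t\|^2-\Phi_{j,t}$ and $\Phi_{-1,t}=0$. When $G_t\succeq I$,
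$$\Psi_{j,t}\ge\Phi_{j,t}-\Phi_{j-1,t}. \tag{13}$$
To see this, diagonalize $G_t$ and consider an eigenvalue $z\ge1$. For $j=0$, use $\frac1{z+1}\le\frac z{z+1}$. For $j\ge1$ and $\nu=2^j$, use $\frac\nu{z+\nu}-\frac{\nu/2}{z+\nu/2}\le\frac z{z+\nu}$.

We have $c\ge B^2/(8L)$. By (12), for large $C_0$, on $\mathcal E_t$,
$$\|\hat e_t\|^2+8\alpha dB^2\le c/4. \tag{14}$$

Fix $j$ and a regular round $t$. Abbreviate $\nu=2^j$, $P=P_{j,t}$, $\Psi=\Psi_{j,t}$, $X=X_{J_t}$ and $r=Y_{J_t}-X^\top\theta_t$. Since $P_{j,t+1}\preceq P$,
$$\Phi_{j,t+1}-\Phi_{j,t}\le\delta_{j,t}:=2\alpha rX^\top Pe_t+\alpha^2r^2X^\top PX,\qquad|\delta_{j,t}|\le8\alpha B^2 .$$
We have $\mathbb E_t[rX]=G_t(\hat e_t-e_t)/t$, $\mathbb E_t[XX^\top]=G_t/t$ and $PG_t=\nu(I-P)$. Also $2e_t^\top(I-P)(\hat e_t-e_t)\le\|\hat e_t\|^2-\Psi$. These facts give
$$\mathbb E_t\delta_{j,t}\le\frac{\alpha\nu}t\big(\|\hat e_t\|^2-\Psi+4\alpha dB^2\big),\qquad\mathbb E_t\delta_{j,t}^2\le\frac{32\alpha^2B^2\nu}t\big(\Psi+\alpha^2dB^2\big).$$
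If $\Psi\ge c/2$, then by (14) the right-hand sides are at most $-\alpha\nu\Psi/(2t)$ and $64\alpha^2B^2\nu\Psi/t$, respectively. With $\kappa=1/(128\alpha B^2)$, it follows that
$$\mathbb E_t\exp(\kappa\delta_{j,t})\le1+\kappa\mathbb E_t\delta_{j,t}+\kappa^2\mathbb E_t\delta_{j,t}^2\le1 .$$

Suppose that $\mathcal E_n$ holds and that $t$ is the first irregular round. Then $\Phi_{j,t}>(j+1)c$ for some $j$. Since $\Phi_{j,m+1}\le\|\hat e_m\|^2\le c/4$, there is a last round $s<t$ with $\Phi_{j,s}\le(j+\frac12)c$. Every round $u\in(s,t)$ is regular, and it has $\Psi_{j,u}\ge c/2$ by (13). Therefore
$$\sum_{s<u<t}\delta_{j,u}\,\mathbf 1\{u\text{ regular},\ \Psi_{j,u}\ge c/2\}\ge c/2-8\alpha B^2\ge c/4 .$$
For fixed $j$ and $s$, Ville's inequality bounds the probability that this sum ever reaches $c/4$ by
$$\exp(-\kappa c/4)=\exp\Big(-\frac\eta{1024(k+1)}\Big)\le n^{-3}.$$
A union bound over $j$ and $s$, together with Lemma 8 and the warm-start guarantee, finishes the proof. ∎

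In a regular round, let $\xi_t=rX-\mathbb E_t[rX]$, with $r$ and $X$ as above. In other rounds, let $\xi_t=0$. Then (1) holds in regular rounds, and in all rounds
$$\mathbb E_t\xi_t=0,\qquad\|\xi_t\|\le4B,\qquad\mathbb E_t[\xi_t\xi_t^\top]\preceq4B^2G_t/t. \tag{15}$$
The next lemma makes the cancellation of Section 3.1 precise.

**Lemma 10.** *Let $(a,b]$ be quiet and let round $b$ be regular. Let $\nu\ge0$ and $W_s=(G_s+\nu I)^{-1}$. Then*
$$\Big\|D_{a,b}-\sum_{s=a}^{b-1}q_{s+1,b}W_s\big(\gamma_s\nu e_s+\gamma_sG_s\hat e_s+\eta\xi_s\big)\Big\|_{G_a}\le\frac{3B\eta^2}{\sqrt{\lambda+\nu}}.$$

*Proof.* With $\alpha=1/\eta$, equation (1) rearranges to
$$\gamma_se_s=W_s\big(\gamma_s\nu e_s+\gamma_sG_s\hat e_s+\eta\xi_s\big)-\eta^2W_s(e_{s+1}-e_s).$$
Let $K_s=q_{s+1,b}W_s$. The vector to be bounded is $-\eta^2$ times
$$\sum_{s=a}^{b-1}K_s(e_{s+1}-e_s)=K_{b-1}e_b-K_ae_a-\sum_{s=a+1}^{b-1}(K_s-K_{s-1})e_s .$$
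Here
$$K_s-K_{s-1}=(q_{s+1,b}-q_{s,b})W_s-q_{s,b}W_sX_sX_s^\top W_{s-1}.$$
For $s\ge a$ and any vector $v$,
$$\|W_sv\|_{G_a}\le\|v\|_{W_s}\le\|v\|/\sqrt{\lambda+\nu}. \tag{16}$$

Put $M=B/\sqrt{\lambda+\nu}$. By (16), the term $K_{b-1}e_b$ has norm at most $M$. The coefficients $q_{a+1,b}$ and $q_{s+1,b}-q_{s,b}$ are nonnegative and sum to $1$, so their terms contribute at most $M$ in total. Finally,
$$\|W_sX_sX_s^\top W_{s-1}e_s\|_{G_a}\le\|X_s\|_{W_s}\|X_s\|_{W_{s-1}}\|e_s\|_{W_{s-1}}\le\ell_sM .$$
These terms sum to at most $M$, because the interval is quiet. ∎

**Proof of Lemma 4.** The bound $\|\bar e_t\|\le B$ follows from Lemma 9. Fix $m<a<b\le\min\{2a,n\}$. Let $\tau=(b-a)/a\le1$ and $\nu=\eta/\tau$, and let $W_s$ be as in Lemma 10.

Each coordinate of $\eta G_a^{1/2}\sum_{s=a}^{b-1}q_{s+1,b}W_s\xi_s$ is a sum of martingale differences. By (15) and (16), its increments are at most $4B\sqrt{\eta\tau}$. Since $G_a^{1/2}W_sG_sW_sG_a^{1/2}\preceq I$, its total conditional variance is at most $4B^2\eta^2\tau$. Apply Freedman's inequality with a union bound over coordinates, signs and pairs $(a,b)$. With probability at least $1-1/n$, all these vectors have norm at most
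$$CB\eta\sqrt{dL\tau}\le CB\eta^{3/2}\sqrt\tau .$$

Now let $(a,b]$ be quiet and all rounds be regular. We have $\sum_{s=a}^{b-1}\gamma_s\le\eta\tau$. In Lemma 10, the terms with $\nu e_s$ contribute at most $\eta\tau B\sqrt\nu$, by (16). The terms with $G_s\hat e_s$ contribute at most $2\beta B\eta\tau$, by (12) and (16). The remainder is at most $3B\eta^2/\sqrt\nu$. Since $\beta^2\le\eta$, each of these is at most $3B\eta^{3/2}\sqrt\tau$. ∎

**Proof of Lemma 3.** Fix $a$ and $b$ with $a+32aL/\eta\le b\le\min\{2a,n\}$. Condition on $\mathcal F_a$, and assume that round $a$ is regular. Define
$$w=\|x_*\|_{G_a^{-1}},\qquad\zeta=\frac{B\eta^2w}{\sqrt\lambda},\qquad\phi=B\sqrt{\eta/a}+\psi,\qquad u_t=G_t^{-1}x_* .$$
For $t\ge a$, we have $\|u_t\|\le w/\sqrt\lambda$, and so $B\|u_t\|\le\zeta/\eta^2$.

*Step 1: reduction to a scalar process.* Let $Z_a=x_*^\top\bar e_a$ and
$$Z_{t+1}=(1-\gamma_t)Z_t+\gamma_tx_*^\top\hat e_t+\eta u_t^\top\xi_t .$$
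Call $t\in[a,b]$ *admissible* if it is regular and $\sum_{s\in(a,t]}\ell_s\le1$. For such $t$, equation (2) and Lemma 10 with $\nu=0$ give
$$|x_*^\top\bar e_t-Z_t|\le3\zeta. \tag{17}$$

*Step 2: the replay noise dominates the bias.* Let $t$ be admissible, and define $v_t\ge0$ by $v_t^2=\eta t\,\mathbb E_t(u_t^\top\xi_t)^2$. Since $\|\hat e_t-e_t\|\le2B$,
$$v_t^2=\eta Q_t(u_t,e_t)-\frac\eta t\big(x_*^\top(\hat e_t-e_t)\big)^2\ge\eta Q_t(u_t,e_t)-4\phi^2 .$$
By (11) and $\beta^2\le\eta$,
$$\sqrt{\eta S_t(u_t)}\le2v_t+3\phi+\zeta. \tag{18}$$

We claim that
$$\zeta\le v_t/40+\phi. \tag{19}$$
If (V) fails, then $w\le1/\sqrt\lambda$ gives $\zeta\le\psi\le\phi$. If (V) holds, then $G_t\preceq3G_a$ gives $S_t(u_t)\ge\sigma^2w^2/(3\rho^2)$. Hence
$$\zeta\le\frac{8\sqrt{3L}\,\rho\,\eta^{3/2}}{\sqrt\lambda}\sqrt{\eta S_t(u_t)}\le\frac1{100}\sqrt{\eta S_t(u_t)},$$
and (19) follows from (18).

Next, $x_*^\top\hat e_t=\sum_{s\le t}u_t^\top X_s\varepsilon_s$. For large $C_0$, we have $\beta\le\sqrt\eta/40$. So (10) and (18) give $|x_*^\top\hat e_t|\le v_t/10+\phi+\zeta$. Together with (19), this yields
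$$4\zeta-x_*^\top\hat e_t\le v_t/4+6\phi. \tag{20}$$

*Step 3: pessimism cannot last.* Let $U_t=4\zeta-Z_t$, so that
$$U_{t+1}=(1-\gamma_t)U_t+\gamma_t(4\zeta-x_*^\top\hat e_t)-\eta u_t^\top\xi_t .$$
Let $F_t\in\mathcal F_t$ be the event that $t$ is admissible and $U_s>\zeta+24\phi$ for all $s\in[a,t]$. These events decrease with $t$.

On $F_t$, put $y=U_{t+1}/U_t-1$ and $z=v_t/U_t$. By (20) and the definition of $v_t$,
$$\mathbb E_ty\le\gamma_t\Big(-\frac34+\frac z4\Big),\qquad\mathbb E_ty^2\ge\gamma_tz^2 .$$
Moreover, $\gamma_t|x_*^\top\hat e_t|\le\eta B\|u_t\|\le\zeta/\eta$ and $\eta|u_t^\top\xi_t|\le4\zeta/\eta$. Hence $|y|\le5\gamma_t+5/\eta\le1$. On $[-1,1]$ we have $\sqrt{1+y}\le1+y/2-y^2/16$. So, on $F_t$,
$$\mathbb E_t\sqrt{U_{t+1}/U_t}\le1+\gamma_t\Big(-\frac38+\frac z8-\frac{z^2}{16}\Big)\le1-\frac{\gamma_t}4 .$$
The last bound holds for every $z$, so it does not matter how the noise level depends on the past.

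We have $\sum_{t=a}^{b-1}\gamma_t\ge\eta(b-a)/(2a)\ge16L$. Iterating the bound gives
$$\mathbb E_a\big[\sqrt{U_b}\,;\,F_b\big]\le n^{-4}\sqrt{4\zeta+B}.$$
On $F_b$, we have $U_b>\zeta+24\phi\ge(4\zeta+B)/n$. Thus $\mathbb P(F_b\mid\mathcal F_a)\le n^{-7/2}$.

Take a union bound over the pairs $(a,b)$ and apply Lemma 9. With probability at least $1-C/n$, all rounds are regular and none of the events $F_b$ occurs. If $(a,b]$ is quiet, then $b$ is admissible, so some $t\in[a,b]$ has $U_t\le\zeta+24\phi$. This means $Z_t\ge3\zeta-24\phi$, and (17) gives $x_*^\top\bar e_t\ge-24\phi$. ∎

### A.5 Lower Bound

**Proof of Theorem 5.** For $\theta_*=-1$, the warm start costs $m$.

Now let $\theta_*=1/(2\sqrt m)$ and $\Lambda=\eta\log(2\eta L+2)$. Consider the auxiliary run in which arm $0$ is pulled in every round $t>m$. It coincides with GARe as long as $\bar\theta_t<0$. It suffices to show that, with probability at least $\frac12\exp(-C\Lambda)$, this run has $\bar\theta_t<0$ for all $m<t\le n$. The regret on that event is $(n-m)\theta_*\ge n/(4\sqrt m)$.

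Let $C'$ be a large absolute constant. Suppose first that $m<C'\Lambda$. With probability $2^{-m}$, all warm-start rewards equal $\theta_*-1<0$. Both iterates then stay at this value, as required.

Now let $m\ge C'\Lambda$, and condition on the warm start. In the auxiliary run, $\theta_t$ stays in the convex hull of the warm-start rewards. So (1) holds with $G_t=m$, $\hat\theta_t=\hat\theta_m$, $|\xi_t|\le4$ and $\mathbb E_t\xi_t^2\le4m/t$. Put $\kappa=\alpha m$ and
$$Z_t=\bar\theta_t-\hat\theta_m+\frac\eta\kappa(\theta_t-\bar\theta_t).$$
Then $Z_{m+1}=0$, and direct substitution gives
$$Z_{t+1}=(1-\gamma_t)Z_t+\frac\eta m\xi_t,\qquad\bar\theta_{t+1}-\hat\theta_m=\Big(1-\frac\kappa t\Big)(\bar\theta_t-\hat\theta_m)+\frac\kappa tZ_t .$$
Since $\kappa\le t$, the second identity implies $\max_t\bar\theta_t\le\hat\theta_m+\max_tZ_t$.

We have $\gamma_t\le1/2$ and $\sum_{t>m}\gamma_t\le\eta L$. So the rounds after $m$ split into at most $\eta L+1$ intervals $[a,b]$ with $q_{a,b}\ge\exp(-3)$. For each right endpoint $b$, the process
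$$q_{t,b}Z_t=\frac\eta m\sum_{s=m+1}^{t-1}q_{s+1,b}\,\xi_s,\qquad m<t\le b,$$
is a martingale. Its increments and its total conditional variance are both at most $4\eta/m$. By Freedman's inequality and a union bound, with probability at least $1/2$,
$$\max_tZ_t\le C''\sqrt{\Lambda/m},$$
where the absolute constant $C''$ does not depend on $C'$.

Finally, we use the standard binomial estimate that, for $1\le z\le\sqrt m$, a sum of $m$ independent uniform signs is at most $-z\sqrt m$ with probability at least $\exp(-Cz^2)$. Take $z=(C''+1)\sqrt\Lambda$, which is at most $\sqrt m$ for large $C'$. Then $\hat\theta_m<-C''\sqrt{\Lambda/m}$ with probability at least $\exp(-C\Lambda)$. On the intersection of the two events, $\bar\theta_t<0$ for all $m<t\le n$. ∎
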